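# AN APPROXIMATION SCHEME FOR HIERARCHICAL SINGLE-FAULT TROUBLESHOOTING WITH CALL-SERVICE AT EVERY LEVEL

Claude

*Autonomous unpublished manuscript*

**Key words:**
Decision-theoretic troubleshooting, call service, questions, cost clusters, searching in trees, approximation scheme.

**Abstract**

We study a device whose assemblies form a tree and which contains a single fault. Any assembly may have a service that repairs it with certainty, a question that inspects it without error, and a cover that must be opened before anything inside is inspected or repaired. The tree, the costs and the positive fault probabilities are arbitrary. Minimizing the expected cost of repair in this model is NP-hard. We show that a strategy within a factor $1+\varepsilon$ of the best adaptive strategy can be computed in polynomial time for every fixed $\varepsilon>0$. The time is nearly linear in the number of assemblies. As a special case we obtain an approximation scheme for average-case search in trees with arbitrary target-independent query costs. For vertex queries, the best previous ratio known to us was $4+\varepsilon$.

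## Introduction

Suppose that a car does not start. Its owner has several options:

- Replace one cheap part, such as a fuse.
- Measure whether the fault is in the ignition system.
- Remove a housing to reach the parts behind it.
- Have the whole ignition system exchanged.
- Have the car towed to a garage.

The last option is the **call-service** action of decision-theoretic troubleshooting [6]. Lín [9] solved the problem containing the first and the last option in $O(n\log n)$ time, and proposed to look for tractable cases of the harder variants. In a real device the decision to give up arises at every level. We may stop looking inside any assembly and replace it, and whether this pays depends on the measurements that we could make instead. This leads to **hierarchical troubleshooting**:

- The assemblies are nested, and exactly one fault is present.
- A service repairs every fault in its assembly.
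- A question tells without error whether, or in which of its immediate parts, an assembly contains the fault.
- Opening an assembly may have a cost.

The model combines dependent actions, questions and cost clusters. Troubleshooting with dependent actions or questions is NP-hard [16]. Without a hierarchy, dependent actions alone rule out any approximation ratio below 4 unless P = NP [10]. The following is known about parts of the hierarchical model.

- Trees of cost clusters with independent actions and no questions are solvable in $O(n\log n)$ time [12].
- With services only, we have pipelined set cover on a laminar family. The general greedy algorithm gives ratio 4 [11].
- With questions only, we have average-case search in a tree. For edge queries of unit cost this is NP-hard, and there is an approximation scheme when degrees are bounded [4]. For unrestricted degrees, the best ratio known to us is $3/2$ [7]. For vertex queries, there is an approximation scheme for unit costs [2], and ratio $4+\varepsilon$ for arbitrary costs [15].

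Hierarchical repair with independent faults, restricted to plans that follow the hierarchy, was studied in [14].

We give one approximation scheme for the whole hierarchical model. It needs no bound on depth, degree or the ratios of costs, and it competes with all adaptive strategies.

## 1. Problem statement and result

The model is a rooted tree $T$ with $n\ge2$ nodes. We write $T_v$ for the subtree rooted at $v$. A node is *above* $v$ if it is a proper ancestor of $v$. The leaves are the **faults**. Exactly one is present, and leaf $v$ has probability $f_v>0$. For a set $Y$ of nodes, $f(Y)$ is the total probability of its faults. Other functions on nodes are also extended to sets by summation.

Each inner node $v$ is an **operation** with a cost $c_v\ge0$. There are four kinds.

- A **service** repairs the device if the fault is in $T_v$, and fails otherwise.
- A **question** reports which component of $T-v$ contains the fault. A question with one child is a yes/no test of $T_v$.
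- A **cover** gives no information. It must be opened before any operation below it is performed. A cover of cost 0 serves as a plain branching point.
- A **referral** repairs the device, but is allowed only when the earlier outcomes prove that the fault is in $T_v$. It models a repair that requires a diagnosis.

The root is a service, the call-service action for the whole device. Several operations on one assembly are represented by a path.

DEFINITION. A **strategy** is a decision tree of permitted operations that repairs every fault. Its decision nodes are called **steps**. If step $x$ performs operation $v(x)$ and is reached with probability $m_x$, the expected cost of repair is
$$ECR=\sum_x c_{v(x)}\,m_x .$$
We write $OPT$ for the minimum over all strategies.

REMARK. The model of [9] is a special case. For each action with success probability $p_i$, attach to the root a service above a single leaf of probability $p_i$. One more leaf below the root carries any remaining probability. One imperfect action per fault can be represented in the same way anywhere in $T$.

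We assume that the costs are integers below $2^B$, and that the probabilities are proportional to given positive integers below $2^B$.

THEOREM 1. *For every model as above and every $0<\varepsilon\le1/2$, Algorithm 1 returns a strategy with $ECR\le(1+\varepsilon)\,OPT$ in time*
$$n\cdot(\varepsilon^{-1}\log n)^{O(\varepsilon^{-2})}\cdot B^{O(1)} .$$
*In particular, the time is at most $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\,n^2B^{O(1)}$.*

COROLLARY 1. *For positive integer weights and nonnegative integer costs, each of the following problems can be approximated within $1+\varepsilon$ in time $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ times a fixed polynomial in the input size:*

*(a) average-case search in a tree, with edge queries or with vertex queries, where each query has its own target-independent cost;*

*(b) pipelined set cover on a laminar family;*

*(c) hierarchical clustering with Dasgupta's objective [5], when the similarity graph is a tree.*

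The algorithm uses three notions: regions, bands and plans.

**Regions.** At any moment, the **region** is the component containing the fault after we remove from $T$ the questions asked and the services that have failed. The following facts are immediate.

- The region is determined by the outcomes, and its faults are exactly those consistent with them. Thus the region $R_x$ at step $x$ has $f(R_x)=m_x$.
- Regions shrink along a branch, and regions on diverging branches are disjoint.
- All covers above the top node of the region are open. Indeed, the parent of that node, if it exists, is a question that has been asked.

We shall also use that a connected set not containing $v$ is either inside $T_v$ or disjoint from it.

**Bands.** Put $g=\lceil10/\varepsilon\rceil$ and $\delta=1/g$. For a shift $a\in\{0,\dots,g-1\}$, let
$$L_j=2^{a-jg},\qquad j=0,\dots,J,$$
where $J$ is the least index with $2L_J<\min_v f_v$. **Band** $j$ is the interval $(L_j,L_{j-1}]$.

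Fix a band. List the numbers $2^e(1+i/g)$, with integers $e$ and $0\le i<g$, that lie in $[L_j,L_{j-1}]$:
$$L_{j-1}=V_1>V_2>\dots>V_p=L_j .$$
Here $p=g^2+1$ and $V_i\le(1+\delta)V_{i+1}$. The band has **rounds** $k=0,\dots,K$, where $K=2p$. Their bounds are $W_0=V_1$ and $W_{2i-1}=W_{2i}=V_i$.

Each band uses a rounded version $\mu$ of $f$, constructed in Lemma 1. It need not be additive, but it satisfies
$$Y\subseteq Y'\ \Rightarrow\ \mu(Y)\le\mu(Y')\le f(Y'),\tag{1}$$
$$\mu(Y)\le W\ \text{ and }\ W\ge L_j\ \Rightarrow\ f(Y)\le(1+\delta)W.\tag{2}$$

DEFINITION. A **plan** for band $j$ starts with the whole tree $T$ and deletes nodes round by round. The components present at the start of a round are its **pieces**. In round $k$, each piece $X$ either waits or makes one of three moves.

1. **Split.** Mark some questions, services and previously unmarked covers of $X$. Every cover above a marked node must be marked in this or an earlier round. If $k\ge1$, we require $\mu(X)\le W_k$. Each marked node $v$ is charged $c_vW_k$. The marked questions and services are deleted.
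2. **Call** ($k\ge1$). Choose one service or referral $s\in X$ such that all covers above it were marked in earlier rounds. For a service, we require $\mu(X\setminus T_s)\le W_k$, and $s$ is charged $c_sW_k$. For a referral, we require that $X\setminus T_s$ contain no fault. Each fault $v\in X\cap T_s$ is charged $c_sf_v$, and $X\cap T_s$ is deleted.
3. **Finish** ($k\ge1$). Let $r(X)$ be the least cost of a service or referral $s$ with $X\subseteq T_s$. Each fault $v\in X$ is charged $r(X)f_v$, and $X$ is deleted.

The nodes left after round $K$ **survive**. Each of their components $X$ must satisfy $\mu(X)\le L_j$. Given nonnegative **prices** $\psi(v)$, the **cost** of the plan is the sum of its charges and of the prices of its survivors.

A plan always exists, since $T$ can be finished in round 1. Informally, a plan says what to do while the probability of the current branch falls from $L_{j-1}$ to $L_j$. The prices account for what happens afterwards.

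**Algorithm 1.**

The function **execute** turns plans into a strategy. It stops as soon as the device is repaired.

```
function execute(P_1, ..., P_J):
    for j = 1, ..., J do:
        for k = 0, ..., K do:
            X := the piece of P_j in round k that contains the region;
            if X is split then:
                go through the nodes marked by this move in preorder,
                and perform each one that lies in the current region
                (skip covers that are already open);
            if X calls s then:
                perform s if T_s meets the region;
            if X is finished then:
                perform a service or referral attaining r(X);
```

The algorithm proceeds as follows.

1. Round each cost up to $\lceil\log_2 g\rceil+1$ significant binary digits. This increases it by a factor of at most $1+\delta$ and leaves $O(gB)$ distinct costs.
2. For each shift $a$, put $\psi_J=0$. Then, for $j=J,\dots,1$:
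   - find a plan $P_j$ for band $j$ of minimum cost under the prices $\psi_j$;
   - with $\chi_j(v)$ denoting the charge of $v$ in $P_j$, put
$$\psi_{j-1}(v)=\begin{cases}\chi_j(v)+\psi_j(v)&\text{if }v\text{ survives }P_j,\\ \chi_j(v)&\text{otherwise.}\end{cases}\tag{3}$$
3. Take the shift with the least $\psi_0(T)$, and return **execute**$(P_1,\dots,P_J)$.

REMARK. Three ingredients come from elsewhere. Shifted geometric bands were used by Sitters [13] for minimum latency problems. Accounting for the cost of a recursive partition by the sizes of its parts is standard in hierarchical clustering [3]. Rounded sums over a decomposition of logarithmic height were used by Lampis [8].

These ideas alone do not handle services together with questions. One call can dispose of a large assembly whose diagnosis would have run through many bands, so the bands cannot be optimized independently. The prices (3) connect them. The main point of the proof, Lemma 4, is that *one number per node* carries enough information about all later bands.

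## 2. Proof of the Theorem

In Lemmas 1–4 the shift is fixed, and costs are the rounded costs.

LEMMA 1. *For each band there is a function $\mu$ satisfying (1) and (2) for which a plan of exactly minimum cost can be found with $n\,(g\log n)^{O(g^2)}B^{O(1)}$ arithmetic operations.*

Proof: A *cluster* is a connected set of edges of $T$, together with their endpoints, that has at most two *boundary nodes*. These are its nodes incident with an edge outside it. We use the following result on top trees [1]. In $O(n\log n)$ time one can build a binary hierarchy of $O(n)$ clusters, of height $h=O(\log n)$, whose leaves are the edges and whose root is $T$. Every non-leaf cluster is the union of its two children, which share exactly one node.

*The function $\mu$.* Let $t$ be the least integer with $2^{-t}\le\delta/(4(h+1))$. Let $\eta$ be the largest power of two not exceeding $\delta L_j/(2n)$. Put $\langle x\rangle=0$ for $x<\eta$. Otherwise, let $\langle x\rangle$ be $x$ rounded down to $t+1$ significant binary digits. For an edge $C$, and for a cluster $C$ with children $C',C''$, respectively, define
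$$\mu_C(Y)=\langle f(Y\cap C)\rangle,\qquad \mu_C(Y)=\langle\mu_{C'}(Y)+\mu_{C''}(Y)\rangle .$$
Let $\mu=\mu_T$.

Each fault lies on exactly one edge, and the rounding is monotone and downward. This gives (1). A positive number can be rounded to zero only at an edge, so
$$f(Y)\le(1+2^{-t})^{h+1}\mu(Y)+n\eta\le(1+\delta/2)\,\mu(Y)+\delta L_j/2 .$$
This gives (2). We also have $\mu_C(Y)\le\mu(Y)$, with equality when $Y\subseteq C$. There are $O(g^2\log^2n)$ rounded values not exceeding $L_{j-1}$.

*Plans as labellings.* Describe a plan by giving each node $v$ a label that records:

- the round in which $v$ is deleted, if any;
- for each round in which $v$ is present, the kind of move of its piece (distinguishing the two kinds of call), and whether $v$ is marked or called;
- the round, if any, by which all covers above $v$ have been marked;
- the *fee* $c_s$ or $r(X)$, if $v$ is deleted by a call or a finish.

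There are $2^{O(K)}gB$ labels. The contribution of a node to the cost depends only on its label.

Most rules of a plan are conditions on one node, or on a parent and its child. Adjacent nodes that are both present record the same kind of move. In a call, a node is deleted exactly when it is called or its parent is deleted in that round. In a call of a referral, every fault is deleted. The fee is determined at the called node or at the top node of a finished piece, and is copied downwards. The round by which the covers are marked is computed from the label of the parent, and marks and calls must respect it.

Two conditions remain. Say that a fault is *counted* in round $k\ge1$ if its piece is split, or if its piece makes a call that does not delete it. Add a round $K+1$ with bound $L_j$, in which all surviving faults are counted. In every round $k\ge1$, each piece must satisfy:

(i) it contains at most one called node;

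(ii) its set $Y$ of counted faults has $\mu(Y)\le W_k$.

A call without a called node is read as waiting. Every plan gives a valid labelling of the same cost, and conversely.

*Dynamic programming.* The intersection of a piece with a cluster $C$ is connected, because both are subtrees. It is therefore determined by the labels in $C$. The *state* of a labelling of $C$ consists of the labels of its boundary nodes and, for every round:

- whether the boundary nodes lie in the same piece;
- for the piece of each boundary node, the number of its called nodes in $C$ and the value of $\mu_C$ on its counted faults.

For each state we store a cheapest labelling of $C$ that satisfies the local conditions, (i), and (ii) with $\mu_C$ in place of $\mu$.

Suppose $C'$ and $C''$ are joined at a node $z$. In each round, only the piece containing $z$ can meet both. Hence two states that agree at $z$ determine whether the union is valid, and they determine its state. We try all such pairs, counting the contribution of $z$ once. At the root we obtain a cheapest plan.

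There are $(g\log n)^{O(K)}B^{O(1)}$ states per cluster, and $K=O(g^2)$.

■

LEMMA 2. *The function execute defines a strategy with $ECR\le(1+\delta)\,\psi_0(T)$.*

Proof: *Validity.* At the start of a plan, the region lies in the only piece $T$. After each executed move, either the device is repaired or the region contains no node deleted by that move. Since the region is connected, it lies in a single piece of the next round.

Consider an operation $v$ that is performed, and a cover $u$ above it. The node $v$ lies in the region or above its top node. Hence $u$ is either above the top node, and so open, or in the region. In the second case, $u$ was marked in an earlier round or precedes $v$ in the same split. It lay in the region at that time, so it is open.

A referral $s$ is performed only when all faults of the piece, and hence of the region, lie in $T_s$. Thus all operations are permitted.

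By (2), any region $R$ that occurs at the end of $P_j$ satisfies
$$f(R)\le(1+\delta)L_j.\tag{4}$$
This also holds for $j=0$ and $R=T$. For $j=J$ the bound is smaller than every fault probability, so every fault is repaired.

*Cost.* Let $U_j$ be the union of the regions that can occur at the end of $P_j$ with the device unrepaired, and let $U_0=T$. For fixed $j$, these regions are pairwise disjoint. There are four kinds of expenditure during $P_j$.

- A node $v$ marked in round 0 is performed only if $v\in U_{j-1}$ and the fault lies in the one starting region that contains $v$. By (4), this has probability at most $(1+\delta)W_0$.
- A node $v$ marked in a piece $X$ in round $k\ge1$ is performed only if $v\in U_{j-1}$ and the fault lies in $X$. By (2), this has probability at most $(1+\delta)W_k$.
- A call of $s$ is performed and fails only if the region meets both $T_s$ and its complement. Then $s\in U_{j-1}$ and the fault lies in $X\setminus T_s$. This has probability at most $(1+\delta)W_k$.
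- If a call or finish repairs a fault $v$, then $v\in U_{j-1}$, and the contribution to the expected cost is $\chi_j(v)$.

The expected expenditure during $P_j$ is therefore at most $(1+\delta)\chi_j(U_{j-1})$. Every node of $U_j$ belongs to $U_{j-1}$ and survives $P_j$. So (3) gives
$$\chi_j(U_{j-1})\le\psi_{j-1}(U_{j-1})-\psi_j(U_j).$$
Summing over $j$ proves the lemma.

■

LEMMA 3. *There is an optimal strategy in which every step $x$ is reached with positive probability and is of one of two types:*

- *an **inner** step, with $v(x)\in R_x$;*
- *a **closing** step, where $v(x)\notin R_x$ is a service or referral with $R_x\subseteq T_{v(x)}$.*

*Moreover, each node of $T$ is the operation of at most one inner step of this strategy.*

Proof: Take an optimal strategy and discard its unreachable steps. Omit every step with $T_{v(x)}\cap R_x=\emptyset$, every question outside its region, and every opening of a cover that is already open. The outcomes of these steps were known in advance, so the regions do not change and the cost does not increase.

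If a step with operation $v$ remains, then $T_v$ meets its region. For a cover $u$ above $v$, the set $T_u$ then meets all earlier regions on the branch. The first opening of $u$ is therefore retained, and the strategy remains valid.

A remaining step with $v(x)\notin R_x$ has $R_x\subseteq T_{v(x)}$. Its operation is not a question, since such questions were omitted. It is not a cover, since that cover would already be open. So the step is closing.

Two inner steps on diverging branches have different operations, because their regions are disjoint. On one branch, a performed question or service leaves the region, a cover is opened once, and a referral ends the branch.

■

Fix a strategy as in Lemma 3. We use the following notation.

- $E_j$ is the sum of $c_{v(x)}m_x$ over the steps with $m_x$ in band $j$. Thus $\sum_jE_j=OPT$.
- $F_j$ is the set of questions, services and covers performed at inner steps with $m_x>L_j$.
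- A **$j$-frontier step** is the first step on its branch with $m_x\le L_j$.
- $A_j$ is the union of the regions of the $j$-frontier steps.

We have $A_0=T$ and $A_J=\emptyset$. We need two further facts.

(A) *Every cover above a node of $F_j$ belongs to $F_j$.* Indeed, it was opened at an earlier step, which is inner and has at least the same probability.

(B) *The region of a $j$-frontier step $x$ is a component of the forest obtained by deleting the questions and services of $F_j$ from $T$.* Indeed, those performed before $x$ belong to $F_j$ and cut out $R_x$. Every other one is performed at an inner step on a diverging branch, so it lies outside $R_x$.

LEMMA 4. *For $j=1,\dots,J$,*
$$\psi_{j-1}(A_{j-1})\le(1+\delta)E_j+L_{j-1}\,c(F_{j-1})+L_j\,c(F_j)+\psi_j(A_j).$$

Proof: Write $A=A_{j-1}$ and $F=F_{j-1}$. We construct a plan $P'$ for band $j$ that imitates the optimal strategy inside $A$ and imitates $P_j$ outside $A$.

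In round 0, mark all nodes of $F$, and also the nodes outside $A$ that $P_j$ marks in round 0. The nodes of $F$ are charged $L_{j-1}c(F)$ in total. By (B), each resulting piece is either the region of a $(j-1)$-frontier step or is disjoint from $A$.

*Outside $A$.* We maintain the following invariant: the nodes present outside $A$ are exactly those present in $P_j$, except for the questions and services of $F$. Each piece $X'$ outside $A$ then lies in a piece $X$ of $P_j$. It moves as follows.

- If $X$ waits or is finished, $X'$ does the same. Note that $r(X')\le r(X)$.
- If $X$ is split, $X'$ marks those of the marked nodes that lie in $X'\setminus F$.
- If $X$ calls $s$ and $s\in X'$, then $X'$ calls $s$.
- If $X$ calls $s$ and $s\notin X'$, then $X'$ is inside $T_s$ or disjoint from it. In the first case it is finished, with $r(X')\le c_s$. In the second case it waits.

These moves preserve the invariant. All requirements on $\mu$, including the final one, follow from (1). The requirement for calling a referral also passes to subsets. Apart from the charges for marking $F$, no node outside $A$ contributes more to the cost of $P'$ than to the cost of $P_j$. By (3), these contributions total at most
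$$\psi_{j-1}(T\setminus A).\tag{5}$$

*Inside $A$.* For $0\le m\le V_1$, let the *level* $\ell(m)$ be the largest $i\le p$ with $m\le V_i$. Then
$$V_{\ell(m)}\le\max\{(1+\delta)m,\ L_j\}.\tag{6}$$
Consider a step $x$ with $m_x$ in band $j$, and put $i=\ell(m_x)$, so that $i<p$. If $x$ performs a service, let $m'_x=f(R_x\setminus T_{v(x)})$ be the probability that $x$ is reached and fails. We treat $x$ as follows.

1. An inner question or cover is marked in round $2i$.
2. An inner service with $\ell(m'_x)=i$ is marked in round $2i$. The parts of $R_x$ below it are finished in round $2p$.
3. An inner service with $i'=\ell(m'_x)>i$ is called in round $2i'-1$.
4. An inner referral is called in round $2p-1$.
5. For a closing step, $R_x$ is finished in round $2p$.

Pieces without faults are finished in round $2p$ at no charge. At all other times pieces wait.

To verify these moves, divide the steps of the band into *groups*: maximal sets of steps of the same level that are connected in the decision tree. We claim that if $y$ is the first step of a group of level $i$, then $R_y$ is a piece in round $2i$. We argue from the top of the decision tree downwards. For a $(j-1)$-frontier step, $R_y$ has been a piece since the end of round 0.

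Suppose the claim holds for $y$. Since $\mu(R_y)\le m_y\le V_i$, one split can mark the operations of all steps of types 1 and 2 in the group. Steps of types 3–5 have no successor in the group. The split therefore leaves three kinds of pieces: the regions of the first unmarked steps on the branches starting at $y$, parts below marked services, and pieces without faults.

Consider a first unmarked step $x$. If it is outside the group, it starts a group of larger level or is a $j$-frontier step, and its region waits. Otherwise it is of type 3, 4 or 5, and its region waits for the prescribed later round. A call of type 3 is allowed because
$$\mu(R_x\setminus T_{v(x)})\le m'_x\le V_{i'} .$$
If $m'_x>0$, the call leaves the region of the next step as a piece in round $2i'$. A call of type 4 is allowed because the strategy's referral was permitted. This proves the claim for the subsequent groups.

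The survivors inside $A$ form exactly $A_j$, and each of their components has probability at most $L_j$.

Now consider the charges, writing $c=c_{v(x)}$. A step of type 1 causes the charge $cV_i\le(1+\delta)c\,m_x$. A step of type 4 or 5 causes charges of at most $c\,m_x$. By (6), a step of type 2 or 3 causes charges of at most
$$c\,V_{\ell(m'_x)}+c\,(m_x-m'_x)\le(1+\delta)c\,m_x+c\,L_j .$$
The services of types 2 and 3 are distinct members of $F_j$. Hence the charges inside $A$ after round 0, together with the prices of the survivors in $A$, total at most
$$(1+\delta)E_j+L_j\,c(F_j)+\psi_j(A_j).\tag{7}$$

*Covers.* Let $v$ be marked or called in $P'$, and let $u$ be a cover above $v$. If $u\in F$, it is marked in round 0, which suffices. Otherwise $T_u$ contains no node of $F$, by (A). By (B), $T_u$ is then inside $A$ or disjoint from $A$.

If $T_u$ is disjoint from $A$, both $u$ and $v$ are treated in the same rounds as in $P_j$. If $T_u\subseteq A$, the strategy opens $u$ in band $j$ before it performs $v$. Then $u$ is marked no later than a mark of $v$, and strictly before a call of $v$. Thus $P'$ is a plan.

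*Comparison.* By (3), the cost of $P_j$ is $\psi_{j-1}(T)$. Since $P_j$ has minimum cost, (5) and (7) give
$$\psi_{j-1}(T)\le L_{j-1}c(F)+\psi_{j-1}(T\setminus A)+(1+\delta)E_j+L_j\,c(F_j)+\psi_j(A_j).$$
Subtracting $\psi_{j-1}(T\setminus A)$ proves the lemma.

■

REMARK. The subtracted term may be far larger than $OPT$, so an approximately optimal $P_j$ would not suffice. This is why the rounding is built into the definition of a plan through the monotone function $\mu$, and the optimization in Lemma 1 is exact.

Proof (of THEOREM 1): Summing Lemma 4 over $j$, and using $A_0=T$ and $A_J=\emptyset$, gives
$$\psi_0(T)\le(1+\delta)\,OPT+2\sum_{j=0}^JL_j\,c(F_j).$$
We use the same optimal strategy for all shifts. A step $x$ contributes at most $c_{v(x)}\sum_{j:\,L_j<m_x}L_j$ to the last sum. Over all shifts, the numbers $L_j$ are distinct powers of two, so those below $m_x$ add up to less than $2m_x$. The average of $\sum_jL_jc(F_j)$ over the $g$ shifts is therefore at most $2\delta\,OPT$. The shift chosen by the algorithm thus has
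$$\psi_0(T)\le(1+5\delta)\,OPT .$$
Lemma 2 and the rounding of costs each lose a factor $1+\delta$. The ratio for the original costs is at most
$$(1+\delta)^2(1+5\delta)\le1+9\delta\le1+\varepsilon .$$

Over all shifts there are $O(B+\log n+g)$ bands, and Lemma 1 is applied once to each. All charges and prices can be written over a common denominator with $O(B+\log n+g)$ bits. The decision tree is obtained by running execute on all possible regions together. These regions are disjoint, so each round needs only a constant number of traversals of $T$. This gives the first time bound. The second follows from $(\ln n)^k\le k!\,n$.

■

Proof (of COROLLARY 1): (a) A target vertex of a tree $G$ is drawn with probability proportional to its weight. An edge query reports the side of the edge containing the target. A query of a vertex $u$ reports that $u$ is the target, or gives the component of $G-u$ containing it. The task is to identify the target at least expected cost.

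Root $G$. Give each vertex $u$ an additional child, a referral of cost 0 above a single fault with the weight of $u$. For vertex queries, make $u$ a question with its query cost. For edge queries, make $u$ a cover of cost 0 and subdivide each edge of $G$ by a question with its query cost. A referral is then allowed exactly when the target has been identified.

Put a service on top, with cost equal to the sum of all query costs. Any use of it can be replaced, at no greater cost, by asking the remaining questions and using a referral. The two problems therefore have the same optimum, and a strategy converts to a search without loss.

Some authors require the target vertex itself to be queried. For this version, give $u$ two referral children, each above a fault with half the weight of $u$. Only the question $u$ can separate these faults.

(b) Here sets with costs are to be ordered so as to minimize the weighted sum, over the elements, of the cost paid until the element is covered. Take the inclusion forest of the family, with elements as faults and sets as services. Add a root service whose cost is the sum of all costs. A strategy without questions is a sequence, and a use of the root can be replaced by all remaining sets.

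(c) In Dasgupta's objective, each edge pays its similarity times the size of the smallest cluster containing both its ends. Use similarities as edge query costs, and give all vertices the same weight. A search without redundant queries is a hierarchical clustering whose objective is $|V(G)|$ times the expected search cost.

Conversely, given a clustering, query the edges in nonincreasing order of the sizes of their clusters, skipping those whose answer is known. An edge leaving the cluster of $e$ has a strictly larger cluster, so it precedes $e$. When $e$ is queried, all remaining candidates therefore lie in its cluster. The search thus costs at most the objective divided by $|V(G)|$, and (a) applies.

■

## Conclusions

For a single fault in a hierarchical device, call-service at every level can be combined with error-free questions and disassembly costs, and the optimum can still be approximated arbitrarily well in polynomial time. The same algorithm gives an approximation scheme for average-case search in weighted trees with query costs.

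The dependence on $\varepsilon$ is exponential, and we make no claim that the algorithm is practical as it stands. The proof relies on Lemma 3: apart from repairs that are certain to succeed, each operation is needed at only one step of the whole strategy. Noisy questions and unreliable services for whole assemblies destroy this property, and our theorem does not cover them.
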